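# LINEARLY UNBIASED ESTIMATION OF FUNCTIONALS OF MANY CONDITIONAL MOMENTS

Claude

*Autonomous unpublished manuscript*

We study pointwise estimation of a functional $G$ of $k$ conditional moment functions in random-design regression, when $k$ grows with the sample size $n$. The design density is bounded above and below. The conditional covariance operator and the Hölder constants of $G$, of the moment vector and of the target are bounded uniformly in $k$.

Suppose that the moment vector and the target have two derivatives and that $G$ has smoothness $\gamma>1$. Under continuity and Lindeberg conditions, a multilevel bias correction then gives an asymptotically normal, *linearly unbiased* estimator with the usual variance whenever $k=o(n^{1-1/\gamma})$. For a least favorable $G$ this condition is necessary. For large $\gamma$, the number of moments may thus exceed the number of observations in the smoothing window.

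For moment functions that are rougher than the target, we find the minimax rate for the least favorable $G$ up to logarithmic factors. This is done for the uniform design with a bounded moment vector, and for unknown designs outside a range of very low smoothness. As $k$ increases, Taylor terms of successively higher order can determine the rate.

**Key words:** Bias correction; Growing dimension; Hyperbolic cross; Local polynomial fitting; Minimax rate; Moment functional; Partial correlation function.

## 1. Introduction

We observe i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$, with predictors in $\Re^d$ and responses in $\Re^p$. For multi-indices $\alpha_1,\dots,\alpha_k$, put $Z=(Y^{\alpha_1},\dots,Y^{\alpha_k})$. Given a known map $G$, the aim is to estimate
$$g(x)=G\{\mu(x)\},\qquad \mu(t)=E(Z\mid X=t),\tag{1}$$
at a fixed point $x$. More generally, $Z$ may take values in a separable Hilbert space, and $k$ then measures the trace of its conditional covariance.

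The variance, skewness and correlation functions are of the form (1) with $k\le5$. In the following examples $k$ grows with $p$. Matrices carry the Frobenius norm.

**Example 1:** *Signal Strength Function.* Here $g(x)=\|E(Y\mid X=x)\|^2$ and $k=p$.

**Example 2:** *Total Covariance Function.* For two subvectors $Y',Y''$ of $Y$, let $g(x)=\|\mathrm{cov}(Y',Y''\mid X=x)\|^2$. Then $k=O(p^2)$.

**Example 3:** *Partial Correlation Function.* Let $g(x)=-\omega_{12}/(\omega_{11}\omega_{22})^{1/2}$, where $(\omega_{ab})$ is the inverse of $\mathrm{cov}(Y\mid X=x)$. Again $k=O(p^2)$.

Müller (2007) calls an estimator *linearly unbiased* if its leading bias is a multiple of $g^{(2)}(x)$ that involves no other feature of the distribution. His main result, Theorem 2, assumes $d=1$, fixed $k$, and two derivatives of $G$, $\mu$ and the design density. It shows that a corrected plug-in estimator with bandwidth $b\asymp n^{-1/5}$ is asymptotically normal and linearly unbiased, and that the correction leaves the variance unchanged. We will see that this estimator can fail once $k/n^{2/5}\to\infty$, even for a quadratic $G$.

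Two other lines of work are close to ours. The first concerns functionals of a high-dimensional mean when there is no predictor. It goes back to Ibragimov, Nemirovski and Khasminskii (1986) and Nemirovski (2000). For $G$ of smoothness $\gamma$ the minimax rate is $n^{-1/2}+(k/n)^{\gamma/2}$, and efficient estimation is possible for $k=o(n^{1-1/\gamma})$ [Koltchinskii and Zhilova (2021), Zhou, Li and Zhang (2021), Koltchinskii and Li (2023), Chang and Kuchibhotla (2026)]. Applied to the $nb$ observations in a smoothing window, this condition would read $k=o\{(nb)^{1-1/\gamma}\}$.

The second line concerns a smooth target and a fixed number of rough nuisance functions. Wang et al. (2008) and Shen et al. (2020) obtain minimax rates for the variance function, and Kennedy et al. (2024) for conditional treatment effects. These rates have two regimes, governed by a linear and a quadratic term.

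We let $k$ grow and allow $\mu$, $g$ and $G$ to have separate smoothness indices $s\le\beta$ and $\gamma>1$. The Hölder constants, taken in the Euclidean norm, and the operator norm of $\mathrm{cov}(Z\mid X)$ are bounded uniformly in $k$. The design density is bounded above and below near $x$. There are two main findings.

First, let $s=\beta=2$. Under continuity and Lindeberg conditions, the limit law of Müller's theorem can be attained for all such $G$ if and only if $k=o(n^{1-1/\gamma})$. Localization therefore does not reduce the admissible number of moments. For $d=1$ and $\gamma>5$, this number may be of larger order than $nb$.

Second, for general $s\le\beta$ we find the minimax rate for the least favorable $G$, up to logarithmic factors. This holds for the uniform design with bounded $\mu$. It holds for unknown designs if $2s/d>\beta/(2\beta+d)$ or $k\ge n^{5/6}$. For large $\gamma$, each Taylor order $2\le j\le\beta/s$ determines the rate on its own range of $k$. To our knowledge, regimes of order $j\ge3$ of this kind have not appeared in either line of work.

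Section 2 constructs the estimator, and Section 3 contains the main results. We return to the examples in Section 4 and display a case with five regimes in Section 5. The assumptions and all proofs are in Section 6.

## 2. Preliminaries on multilevel bias correction

For $d=1$, the estimator of Müller (2007) is
$$G(\hat\mu)+\tfrac12s_x^2\,G^{(2)}(\hat\mu)[\hat\mu',\hat\mu'].$$
Here $\hat\mu$ and $\hat\mu'$ are the local linear intercept and slope, and $s_x^2$ is the local variance of the predictors. Take Example 1 with $Y\sim\mathcal N(0,I_k)$ independent of $X$, so that $g=0$. The correction is nonnegative, and $G(\hat\mu)$ is a $\chi^2_k$ variable times a factor of order $(nb)^{-1}$. The error multiplied by $(nb)^{1/2}$ therefore diverges if $k/n^{2/5}\to\infty$.

As in the first line of work above, we expand $G$ around a pilot estimate and estimate the factors of each Taylor term from independent subsamples. Using the bandwidth $b$ for all $j$ factors gives a variance of order up to $k^{j-1}/(nb^d)^j$, which is too large when $k\gg nb^d$.

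We therefore split every factor into increments between successive bandwidths. A product of increments is kept only if its possible size exceeds its standard error. This is a hyperbolic cross in the sense of Smolyak (1963). Related truncations were used for integral functionals by Kerkyacharian and Picard (1996) and Robins et al. (2008).

Let $J=\lceil\gamma\rceil-1$. Divide the data into $q=3J+4$ groups of size $m=\lfloor n/q\rfloor$: one main group, $J$ auxiliary groups and $2J+3$ pilot groups. We assume $x\in(0,1)^d$, and only observations with predictors in $[0,1]^d$ receive weight.

*Smoothers.* Let $K$ be a bounded probability density supported in $[-1,1]^d$. Let $\phi$ be the vector of monomials of degree less than $\beta$, and put $u_i=(X_i-x)/b$. The local polynomial weights of the main group and the equivalent kernel are
$$W_i=\phi(0)^T\Big\{\sum_{i'}(\phi\phi^TK)(u_{i'})\Big\}^{-1}(\phi K)(u_i),\qquad K^*=\phi(0)^T\Big(\int\phi\phi^TK\Big)^{-1}\phi K.$$

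For $h\in\{1,\frac12,\frac14,\dots\}$, let $A$ be the dyadic cube of side $h$ containing $t$. Let $\phi_A$ be a basis of the polynomials of degree less than $s$, orthonormal for the uniform distribution on $A$ and set to zero outside $A$. The piecewise polynomial fit from one group is
$$\hat\mu_h(t)=\frac1{mh^d}\sum_i\phi_A(t)^T\hat\Gamma_A^{-1}\phi_A(X_i)\,Z_i,\qquad \hat\Gamma_A=\frac1{mh^d}\sum_i(\phi_A\phi_A^T)(X_i).\tag{2}$$
Generalized inverses are used for singular matrices.

Choose the dyadic $h_0$ with $h_0\le(k/n)^{1/(2s+d)}<2h_0$, and put $h_l=2^{-l}h_0$. Let $M$ be the last level with $nh_M^d\ge C_1\log n$, where $C_1$ is a large constant.

*Pilot.* Compute $\hat\mu_{h_0}(t)$ in each pilot group. Around each of these $2J+3$ values, take the smallest closed ball containing at least $J+2$ of them. Let $\tilde\mu(t)$ be the center whose ball is smallest, with ties broken by index. This selection rule goes back to Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

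*Increments.* For $0\le l\le M$, let $\hat\mu^a_l$ be the fit (2) with $h=h_l$ from the $a$-th auxiliary group. Put $\hat\mu^a_{-1}=\tilde\mu$ and, for $i$ in the main group, $\hat\mu^a_{M+1}(X_i)=Z_i$. Define $\hat\Delta^a_l=\hat\mu^a_l-\hat\mu^a_{l-1}$. For $\mathbf l=(l_1,\dots,l_j)\in\{0,\dots,M+1\}^j$, let
$$B_{\mathbf l}=\prod_{a=1}^jh_{l_a}^s,\qquad S_{\mathbf l}^2=\frac{k^{j-1}}{n^j\prod_ah_{l_a}^d}\,\min\Big(1,\frac{\min_ah_{l_a}}b\Big)^d.\tag{3}$$
Let $\mathcal L_j$ consist of those $\mathbf l$ that satisfy $S_{\mathbf l}\le B_{\mathbf l}$ and have at most one entry equal to $M+1$.

*The estimator.* For $i$ in the main group, form the pseudo-response
$$T_i=G(\tilde\mu)+G^{(1)}(\tilde\mu)[Z_i-\tilde\mu]+\sum_{j=2}^J\frac1{j!}\sum_{\mathbf l\in\mathcal L_j}G^{(j)}(\tilde\mu)[\hat\Delta^1_{l_1},\dots,\hat\Delta^j_{l_j}].\tag{4}$$
All functions are evaluated at $X_i$, and $G$ and its derivatives are set to zero outside the domain of $G$. Average $\sum_iW_iT_i$ over the $q$ cyclic shifts of the roles of the groups. Truncate the average to $[-2L,2L]$, where $L$ is the bound in the assumptions, and call the result $\hat g^*(x)$.

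The construction uses $s,\beta,\gamma,k$ and $L$. We do not consider adaptation.

## 3. Main results on linearly unbiased estimation

Conditions (C1)–(C4) of Section 6.1 are the boundedness and smoothness assumptions described in the Introduction. Conditions (C5) and (C6) are the continuity and Lindeberg conditions. The functional, the distribution and $k\in[1,n]$ may all depend on $n$.

For $1\le j\le J$, define
$$\delta_j=\Big(\frac{k^{j-1}}{n^j}\Big)^{1/D_j},\qquad D_j=2+\frac{d(j-1)}{js}+\frac d{\max(\beta,js)},\qquad \delta_*=\Big(\frac kn\Big)^{\gamma s/(2s+d)}.\tag{5}$$
Thus $\delta_1=n^{-\beta/(2\beta+d)}$ is the ordinary regression rate for $g$. Put $\lambda_j=1$ if $js\le\beta$, and $\lambda_j=(\log n)^{j-1}$ otherwise. Empty maxima are zero.

Let $f$ be the design density and
$$v(t)=\mathrm{var}\{G^{(1)}(\mu(t))[Z]\mid X=t\}.$$
Condition (C5) provides limits $f_0$, $v_0$ and $g_\nu$ for $f(x)$, $v(x)$ and the partial derivatives $\partial^\nu g(x)$, $|\nu|=\beta$.

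**Theorem 1:** *Assume (C1)–(C6), with $\beta$ an integer, and let $nb^{2\beta+d}\to\theta^2$ for some $0<\theta<\infty$. If*
$$\delta_*+\max_{2\le j\le J}\lambda_j\delta_j=o(\delta_1),\tag{6}$$
*then*
$$(nb^d)^{1/2}\{\hat g^*(x)-g(x)\}\to\mathcal N(B^*,V^*)\tag{7}$$
*in distribution, where*
$$B^*=\theta\sum_{|\nu|=\beta}\frac{g_\nu}{\nu!}\int u^\nu K^*(u)\,du,\qquad V^*=\frac{v_0}{f_0}\int K^*(u)^2\,du.$$

For $d=1$, $\beta=2$ and symmetric $K$, we have $K^*=K$, and (7) is the limit in Theorem 2 of Müller (2007). Larger $\beta$ gives polynomial unbiasedness of higher order. No derivative of the design density is required.

To assess condition (6), define the minimax risk for the least favorable functional,
$$R=\sup_G\ \inf_{\hat g}\ \sup_P\ [E_P\{\hat g-g(x)\}^2]^{1/2}.$$
Here $G$ and $P$ range over all functionals and distributions satisfying (C1)–(C4), and $\hat g$ may depend on $G$. Let $R_0\le R$ be the same quantity when, in addition, $X$ is uniform on $[0,1]^d$ and $\sup_t\|\mu(t)\|\le L$.

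**Theorem 2:** *There are positive constants $c,C,C_0$ such that the following hold for all large $n$ and all $1\le k\le n$.*

*(a) With $\bar\delta=\delta_*+\max_{1\le j\le J}\lambda_j\delta_j$,*
$$R_0\le C\bar\delta,\qquad R\le C\{\bar\delta+(n^{-1}\log n)^{2s/d}\}.$$

*(b) If $k\ge C_0\log n$, then*
$$R_0\ge c\,\big(\delta_*+\max_{1\le j\le J}\delta_j\big).$$
*For smaller $k$ this holds with an additional factor $(\log n)^{-\gamma/2}$. For every $k$, $R_0\ge c\delta_1$.*

The bounds on $R_0$ always agree up to logarithmic factors. They agree up to constants if $k\ge C_0\log n$ and the largest term in $\bar\delta$ has no logarithmic factor. For $k=d=1$ and $2s\le\beta$, the term $\delta_2$ is the rate found by Shen et al. (2020) for the variance function with a rough mean.

The extra term in the bound on $R$ is negligible if $2s/d>\beta/(2\beta+d)$ or $k\ge n^{5/6}$; see Section 6.6. We do not determine $R$ when this term dominates. Unknown designs are delicate at low smoothness even for a constant variance [Aronow and Lopatto (2026)].

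When the moment functions are as smooth as the target, as in Müller (2007), no gap remains.

**Corollary 1:** *Let $s=\beta$. Uniformly in $1\le k\le n$,*
$$R\asymp n^{-\beta/(2\beta+d)}+(k/n)^{\gamma\beta/(2\beta+d)}.$$
*Let $\beta$ be an integer and $b$ as in Theorem 1. If $k=o(n^{1-1/\gamma})$, then (7) holds under (C1)–(C6). Otherwise there is a sequence of functionals for which no estimator has the limit (7) along all sequences of distributions satisfying (C1)–(C6).*

**Corollary 2:** *Let $s\le\beta$ and $k=n^\kappa$, with $\kappa\in[0,1]$ fixed. Put*
$$\kappa^*=1-\frac\beta{2\beta+d}\max\Big\{\frac{2s+d}{\gamma s},\ \min\Big(\frac d{2s},\frac ds-\frac d\beta\Big)\Big\},$$
$$\kappa_j=1-\{j(j-1)+j(j+1)sD_1/d\}^{-1}.$$

*(a) If $\kappa<\kappa^*$, then (6) holds. If $\kappa>\kappa^*$, then $R_0/\delta_1\to\infty$.*

*(b) Let $2\le j\le\beta/s$. The interval $(\max(0,\kappa_{j-1}),\kappa_j)$ is nonempty. For each $\kappa$ in it, $R_0\asymp\delta_j$ if $\gamma$ is sufficiently large.*

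## 4. Signal strength, covariance and correlation function estimation

Consider the examples of the Introduction with $d=1$ and $s=\beta=2$, and assume (C1), (C2) and (C5). For simplicity, let $Y$ be conditionally Gaussian, with mean bounded in norm and covariance bounded in operator norm. The conditional variance of $a^TY+Y^TAY$ is then at most $C(\|a\|^2+\|A\|^2)$, and its fourth central moment is bounded by a multiple of the squared variance. This gives (C3) and (C6).

In Examples 1 and 2, $G$ is a polynomial whose derivatives are bounded on bounded sets, uniformly in $p$. Hence (C4) holds for every $\gamma$. For any $\epsilon>0$, Corollary 1 gives linearly unbiased estimation when $p=O(n^{1-\epsilon})$ in Example 1, and when $p=O(n^{1/2-\epsilon})$ in Example 2.

In Example 3, assume also that the conditional covariance has eigenvalues bounded away from zero. Derivatives of matrix inversion are sums of products of inverses and increments, and the operator norm is dominated by the Frobenius norm. Thus (C4) again holds for every $\gamma$, and $p=O(n^{1/2-\epsilon})$ suffices. Our lower bounds concern least favorable functionals, and we do not claim that the ranges for these three examples are optimal.

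## 5. An example with five regimes

Let $d=1$, $\beta=2$, $s=1/2$, $\gamma=33$ and $k=n^\kappa$. Then $D_1=5/2$, $D_2=7/2$, $D_3=23/6$, and $D_j=4$ for $j\ge4$. For each fixed $\kappa$, the terms with logarithmic factors are negligible. Theorem 2 gives $R\asymp n^{-e}$, with $e$ as follows.

| Range of $\kappa$ | Exponent $e$ | Dominant term |
|---|---|---|
| $[0,\,3/5]$ | $2/5$ | linear |
| $[3/5,\,17/19]$ | $(4-2\kappa)/7$ | quadratic |
| $[17/19,\,20/21]$ | $(18-12\kappa)/23$ | cubic |
| $[20/21,\,29/30]$ | $(4-3\kappa)/4$ | quartic |
| $[29/30,\,1]$ | $33(1-\kappa)/4$ | Taylor remainder |

Condition (6) holds exactly when $\kappa<3/5$.

## 6. Technical details and proofs

### 6.1. *Assumptions and auxiliary results*

Fix $d\ge1$, $x\in(0,1)^d$, $0<s\le\beta$, $\gamma>1$ and $L\ge2$. The vector $Z$ lies in a Euclidean or separable Hilbert space, which is specified together with $G$. Derivatives are Fréchet derivatives with the multilinear operator norm.

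For $r>0$, let $[\,\cdot\,]_r$ be the Hölder constant, with exponent $r+1-\lceil r\rceil$, of the derivative of order $\lceil r\rceil-1$. It is taken over pairs of points joined by a segment in the domain. The $C^r$ norm is the maximum of $[\,\cdot\,]_r$ and the supremum norms of the derivatives of orders $0,\dots,\lceil r\rceil-1$.

Write $\varepsilon=Z-\mu(X)$ and $\omega=G^{(1)}(\mu(X))[\varepsilon]$. The argument $t$ ranges over $[0,1]^d$.

**(C1)** On $[0,1]^d$, the predictor has a density $f$ with $1/L\le f\le L$.

**(C2)** $[\mu]_s\le L$ and $\|g\|_{C^\beta}\le L$.

**(C3)** For all $t$ and $u$, $E(\langle u,\varepsilon\rangle^2\mid X=t)\le L\|u\|^2$ and $E(\|\varepsilon\|^2\mid X=t)\le Lk$.

**(C4)** $G$ has $C^\gamma$ norm at most $L$ on a known open set, which contains the open ball of radius $1/L$ around each $\mu(t)$.

**(C5)** $g$ has $\beta$ continuous derivatives in a fixed neighborhood of $x$. For every sequence $t_n\to x$, we have $f(t_n)\to f_0$, $v(t_n)\to v_0$ and $\partial^\nu g(t_n)\to g_\nu$ for $|\nu|=\beta$.

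**(C6)** $\sup_{n,t}E(\omega^21\{|\omega|>z\}\mid X=t)\to0$ as $z\to\infty$.

Constants $c,C$ do not depend on $n,k,G$ or $P$, and $n$ is large. In Sections 6.1–6.3 we assume (C1)–(C4) and
$$b\to0,\qquad b^\beta\ge c\max_{1\le j\le J}\delta_j.\tag{8}$$
It follows that $h_M\le\min(b,h_0)$, $M=O(\log n)$ and $(nb^d)^{-1/2}\le C\delta_1$.

Let $W$ be the signed measure with mass $W_i$ at $X_i$, and let $E_X$ denote expectation given all predictors. Put
$$\zeta(t)=1+\|\tilde\mu(t)-\mu(t)\|/h_0^s.$$

**Lemma 1:** *There is an event $\Omega$, determined by the predictors, with $P(\Omega^c)\le Cn^{-2}$, on which the following hold.*

*(i) $W$ integrates each polynomial of degree less than $\beta$ to its value at $x$. Moreover, $|W_i|\le C/(nb^d)$ and $\sum|W_i|\le C$.*

*(ii) For $0\le l\le M$ and all $t$,*
$$\|E_X\hat\mu_l^a(t)-\mu(t)\|\le Ch_l^s,\qquad E_X\|\hat\mu^a_l(t)-E_X\hat\mu^a_l(t)\|^2\le Ck/(nh_l^d).$$

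*(iii) For $0\le l\le M+1$ and any vector field $u$ that is fixed given the predictors,*
$$\mathrm{var}_X\int\langle u,\hat\mu^a_l\rangle\,dW\le\frac C{n\max(h_l,b)^d}\int\|u\|^2\,d|W|.$$

*(iv) $E_X\zeta(t)^{2\gamma}\le C$ for all $t$.*

*Proof.* Consider the following event for a cube $A$ of side $h\in[h_M,h_0]$ and one group: $A$ contains at most $Cnh^d$ points, and the smallest eigenvalue of $\hat\Gamma_A$ is at least $1/(2L)$. By (C1) and Bernstein's inequality, applied entrywise, it fails with probability at most $C\exp(-cnh^d)$. The analogous statement holds for the window of width $b$ and its Gram matrix divided by $mb^d$. There are $O(n)$ such events. For large $C_1$, their intersection $\Omega$ has the stated probability, and (i) follows.

On $\Omega$, the fit (2) has at most $Cnh^d$ nonzero weights, each bounded by $C/(nh^d)$, and it reproduces polynomials of degree less than $s$. Taylor's formula and (C3) give (ii).

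For (iii) with $l\le M$, the integrals over different cubes $A$ of side $h_l$ are conditionally independent. By (C3), the variance of each is at most
$$\frac C{nh_l^d}\Big(\int_A\|u\|\,d|W|\Big)^2\le\frac{C|W|(A)}{nh_l^d}\int_A\|u\|^2\,d|W|.\tag{9}$$
Now use $|W|(A)\le C\min(1,h_l/b)^d$ and sum over $A$. For $l=M+1$, the variance is at most $L\sum W_i^2\|u(X_i)\|^2$, and (i) applies because $h_{M+1}\le b$.

For (iv), each of the pilot fits has mean squared error at most $Ch_0^{2s}$. Suppose that at least $J+2$ of them lie within $zh_0^s$ of $\mu(t)$. The selected ball then has radius at most $2zh_0^s$ and contains one of these fits, so $\|\tilde\mu(t)-\mu(t)\|\le3zh_0^s$. Otherwise at least $J+2$ independent fits are farther away, which has probability at most $Cz^{-2(J+2)}$. Since $J+2>\gamma$, (iv) follows. $\square$

Let $\mathcal F$ be generated by the predictors and the pilot groups, and put $\Delta^a_l=E(\hat\Delta^a_l\mid\mathcal F)$. On $\Omega$,
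$$\sum_{l=0}^{M+1}\Delta^a_l=\mu-\tilde\mu,\qquad\|\Delta^a_l\|\le C\zeta h_l^s.\tag{10}$$
Write $\hat\Phi_{\mathbf l}=G^{(j)}(\tilde\mu)[\hat\Delta^1_{l_1},\dots,\hat\Delta^j_{l_j}]$. Let $\Phi_{\mathbf l}$ be the same expression with $\Delta$ in place of $\hat\Delta$.

**Lemma 2:** *On $\Omega$, $E_X(\int\Phi_{\mathbf l}\,dW)^2\le CB_{\mathbf l}^2$. If at most one entry of $\mathbf l$ equals $M+1$, then also*
$$E_X\Big\{\int(\hat\Phi_{\mathbf l}-\Phi_{\mathbf l})\,dW\Big\}^2\le CS_{\mathbf l}^2.$$

*Proof.* The first bound follows from (10), Lemma 1(i) and (iv), and Minkowski's inequality.

For the second, relabel the groups so that $l_1\ge\dots\ge l_j$. Only $l_1$ can equal $M+1$, so the $j$ fields $\hat\Delta^a_{l_a}$ are independent given $\mathcal F$. Telescoping gives
$$\hat\Phi_{\mathbf l}-\Phi_{\mathbf l}=\sum_{a=1}^j\langle u_a,\hat\Delta^a_{l_a}-\Delta^a_{l_a}\rangle,$$
where
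$$u_a=G^{(j)}(\tilde\mu)[\Delta^1_{l_1},\dots,\Delta^{a-1}_{l_{a-1}},\,\cdot\,,\hat\Delta^{a+1}_{l_{a+1}},\dots,\hat\Delta^j_{l_j}].$$

Put $V_a=k/(nh_{l_a}^d)$. The choice of $h_0$ gives $h_l^{2s}\le h_0^{2s}\le V_a$ for all $l$ and $a$. Hence, by (10), Lemma 1(ii) and conditional independence,
$$E(\|u_a\|^2\mid\mathcal F)\le C\zeta^{2j-2}\prod_{a'<a}h_{l_{a'}}^{2s}\prod_{a'>a}V_{a'}\le C\zeta^{2j-2}\,V_2\cdots V_j.$$

The field $\hat\Delta^a_{l_a}-\Delta^a_{l_a}$ is a centered fit, or a difference of two centered fits at adjacent levels. Given $\mathcal F$, it is independent of $u_a$. Apply Lemma 1(iii) conditionally on $\mathcal F$ and $u_a$, and then Lemma 1(iv). The integral of the $a$-th summand has second moment at most
$$\frac{C\,V_2\cdots V_j}{n\max(h_{l_a},b)^d}\le\frac{C\,V_2\cdots V_j}{n\max(h_{l_1},b)^d}=CS_{\mathbf l}^2.\qquad\square$$

**Lemma 3:** *For $2\le j\le J$, $\sum_{\mathbf l}\min(B_{\mathbf l},S_{\mathbf l})\le C\lambda_j\delta_j$.*

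*Proof.* Group the tuples by their shape $e=(e_1,\dots,e_j)$, where $e_a=\max_{a'}l_{a'}-l_a$. Put $|e|=\sum e_a$ and $w=\prod_ah_{l_a}$. Then $B_{\mathbf l}=w^s$ and $\min_ah_{l_a}=w^{1/j}2^{-|e|/j}$.

For a fixed shape, $w$ runs through distinct terms of a geometric sequence. Splitting the sum where the two arguments of the minimum cross shows that, for $y>0$ and fixed $r>0$,
$$\sum_w\min\{w^s,(yw^{-r})^{1/2}\}\le Cy^{1/(2+r/s)}.\tag{11}$$

Suppose that $js\le\beta$. By (3) and (8),
$$S_{\mathbf l}^2\le C\delta_j^{D_j-d/\beta}\,2^{-d|e|/j}\,w^{-r},\qquad r=d(j-1)/j.$$
Here $2+r/s=D_j-d/\beta$. By (11), the shape $e$ contributes at most $C\delta_j2^{-c|e|}$, which is summable over $e$.

If $js>\beta$, use $S_{\mathbf l}^2\le\delta_j^{D_j}w^{-d}$ and $D_j=2+d/s$. Each shape contributes at most $C\delta_j$, and there are at most $j(M+2)^{j-1}$ shapes. $\square$

### 6.2. *Proof of Theorem 1*

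We first derive an expansion under (C1)–(C4) and (8) alone. Let $\gamma'=\min(1,\gamma-1)$ and
$$\mathrm{Rem}=G(\mu)-\sum_{j=0}^J\frac1{j!}G^{(j)}(\tilde\mu)[\mu-\tilde\mu,\dots,\mu-\tilde\mu].$$
Then
$$|\mathrm{Rem}|\le C\|\tilde\mu-\mu\|^\gamma,\qquad\|G^{(1)}(\tilde\mu)-G^{(1)}(\mu)\|\le C\|\tilde\mu-\mu\|^{\gamma'}.\tag{12}$$
For $\|\tilde\mu-\mu\|<1/L$ this is Taylor's formula under (C4). Otherwise it follows from the boundedness of $G$ and its derivatives, including when they have been set to zero.

By (4), (10) and multilinearity,
$$
\begin{aligned}
T_i-g(X_i)-\omega_i={}&\{G^{(1)}(\tilde\mu)-G^{(1)}(\mu)\}[\varepsilon_i]-\mathrm{Rem}\\
&+\sum_{j=2}^J\frac1{j!}\Big\{\sum_{\mathbf l\in\mathcal L_j}(\hat\Phi_{\mathbf l}-\Phi_{\mathbf l})-\sum_{\mathbf l\notin\mathcal L_j}\Phi_{\mathbf l}\Big\}.
\end{aligned}\tag{13}
$$
Multiply by $W_i$, sum over $i$, and take $L^2$ norms given the predictors, on $\Omega$.

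The first terms on the right are centered and independent given $\mathcal F$. By (C3), (12) and Lemma 1, they contribute at most $Ch_0^{s\gamma'}\delta_1$. The remainder contributes at most $Ch_0^{s\gamma}\le C\delta_*$.

The tuples with two or more entries $M+1$ satisfy $\sum B_{\mathbf l}\le Ch_M^{2s}$. By Lemma 2 and the definition of $\mathcal L_j$, each other tuple contributes at most $C\min(B_{\mathbf l},S_{\mathbf l})$. Lemma 3 now gives
$$\Big[E_X\Big\{\sum_iW_i(T_i-g(X_i)-\omega_i)\Big\}^2\Big]^{1/2}\le C\Big(h_0^{s\gamma'}\delta_1+\delta_*+\max_{2\le j\le J}\lambda_j\delta_j+h_M^{2s}\Big).\tag{14}$$

Under the assumptions of Theorem 1, $b^\beta\asymp\delta_1$. Thus (6) implies (8), as well as $h_0\to0$. It also implies $2s/d>\beta/(2\beta+d)$, as the following cases show.

- If $2s>\beta$, this is immediate.
- If $J=1$, it follows from $n^{-2s/(2s+d)}\le\delta_*=o(\delta_1)$.
- Otherwise it follows from $(k/n)\delta_1^{-d/(2s)}=(\delta_2/\delta_1)^{D_2}\to0$.

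Hence $h_M^{2s}=o(\delta_1)$, and the right side of (14) is $o(\delta_1)$. Before truncation, the estimator therefore equals
$$\frac1q\sum_{i=1}^{qm}W_i\{g(X_i)+\omega_i\}+o_p(\delta_1),$$
where each $W_i$ is computed within the group containing $i$.

By (C5) and Chebyshev's inequality, each normalized Gram matrix tends in probability to $f_0\int\phi\phi^TK$. Consequently $mb^df_0W_i=K^*(u_i)+o_p(1)$, uniformly over the window. Polynomial reproduction, Taylor's formula and (C5) yield
$$(nb^d)^{1/2}\Big\{\frac1q\sum_iW_ig(X_i)-g(x)\Big\}\xrightarrow{p}B^*,\qquad\frac{nb^d}{q^2}\sum_iW_i^2v(X_i)\xrightarrow{p}V^*.$$
Given the predictors, the $\omega_i$ are independent and centered. Since $(nb^d)^{1/2}\max|W_i|\to0$ on $\Omega$, (C6) gives the Lindeberg condition. This proves (7) for the untruncated estimator. As $|g(x)|\le L$, the truncation is inactive with probability tending to one. $\square$

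### 6.3. *Proof of Theorem 2(a)*

Take $b=(\max_j\delta_j)^{1/\beta}$. Since $\delta_j\le n^{-1/D_j}$, (8) holds uniformly in $k$. On $\Omega$,
$$\Big|\sum_iW_ig(X_i)-g(x)\Big|\le Cb^\beta,\qquad E_X\Big(\sum_iW_i\omega_i\Big)^2\le C\delta_1^2.$$
Truncation does not increase the error, and off $\Omega$ the error is at most $3L$. Together with (14), this gives the bound on $R$.

For $R_0$ we modify the estimator. Replace $\hat\Gamma_A$ by the identity in (2), and let $M$ be the first level with $h_M^s\le1/n$. In (4), replace $Z_i$ by $\hat\mu^1_M$ and omit all tuples with an entry $M+1$. The result is a function of $t$, which we integrate against
$$W(dt)=b^{-d}K^*\{(t-x)/b\}\,dt.$$
This measure reproduces polynomials of degree less than $\beta$ and has bounded total variation. It satisfies $|W|(A)\le C\min(1,h/b)^d$ for cubes of every side $h$.

We no longer condition on the predictors, and $\mathcal F$ is generated by the pilot groups alone. The mean of the modified fit is the piecewise polynomial projection of $\mu$, which is within $Ch^s$ of $\mu$. Since $\mu$ is bounded, (C3) holds for $Z$ in place of $\varepsilon$, with a larger constant. This gives Lemma 1(ii), and hence (iv).

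For (iii) with $l\le M$, write $\int\langle u,\hat\mu_h\rangle\,dW=m^{-1}\sum_i\langle\bar u(X_i),Z_i\rangle$. On each cube $A$,
$$\|\bar u\|\le Ch^{-d}\int_A\|u\|\,d|W|.$$
The variance is at most $Cm^{-1}\int\|\bar u(t)\|^2dt$, which is bounded by the sum over $A$ of (9).

Lemmas 2 and 3 and the decomposition (13) now apply as before, with $\Delta^a_{M+1}=\mu-E\hat\mu^a_M$. The tuples with an entry $M+1$ contribute $O(h_M^s)=O(1/n)$. The linear noise term becomes $\int G^{(1)}(\tilde\mu)[\hat\mu^1_M-\mu]\,dW$. By Lemma 1(ii) and (iii), its $L^2$ norm is $O(1/n+\delta_1)$. This proves the bound on $R_0$. $\square$

### 6.4. *Least favorable functionals and priors*

For a function $\pi$ on $\{\pm1\}^N$, let $\hat\pi(I)$ be the uniform average of $\pi(\sigma)\prod_{i\in I}\sigma_i$. Put
$$\mathcal E_\rho(\pi)=\sum_{I\subset\{1,\dots,N\}}\rho^{|I|}\hat\pi(I)^2.$$
Densities on the cube are taken relative to the uniform distribution. For a density $\pi$, let $Q_{\pi,\eta}$ be the law of $\eta^{1/2}\sigma+\xi$, where $\sigma\sim\pi$ and $\xi\sim\mathcal N(0,I_N)$ are independent. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

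We use Bonami's hypercontractive inequality [O'Donnell (2014, Chapter 9)]. For independent uniform signs $\sigma_i$, real coefficients $c_I$ and $r\ge2$, it states that
$$\Big\|\sum_Ic_I\prod_{i\in I}\sigma_i\Big\|_{L^r}^2\le\sum_I(r-1)^{|I|}c_I^2.$$

**Lemma 4:** *Let $\pi_\pm$ be densities and $H^2=H^2(Q_{\pi_+,\eta},Q_{\pi_-,\eta})$.*

*(i) $H^2\le2\sum_\pm\{\mathcal E_{2\eta}(\pi_\pm)-1\}$.*

*(ii) If $\hat\pi_+(I)=\hat\pi_-(I)$ for $|I|<j$, and $\mathcal E_\rho(\pi_\pm)\le C'$, then $H^2\le C(\eta/\rho)^j$. Here $C$ depends only on $j$ and $C'$.*

*Proof.* The densities of $Q_{\pi_\pm,\eta}$ relative to $Q_{1,\eta}$ are
$$p_\pm(y)=\sum_I\hat\pi_\pm(I)\prod_{i\in I}U_i,\qquad U_i=\tanh(\eta^{1/2}y_i).$$
Under $Q_{1,\eta}$ the $U_i$ are independent and symmetric. From $|U_i|\le\min(1,\eta^{1/2}|y_i|)$ we get $EU_i^2\le2\eta$ and $(2j-1)\|U_i\|_{L^{2j}}^2\le C_j\eta$, for a constant $C_j\ge2$.

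Thus $E(p_\pm-1)^2\le\mathcal E_{2\eta}(\pi_\pm)-1$. The squared Hellinger distance is at most the chi-square divergence, so the triangle inequality gives (i).

For (ii), put $z=C_j\eta/\rho$. We may assume $z\le1$, since $H^2\le2$. Orthogonality gives $E(p_+-p_-)^2\le4C'z^j$. Apply Bonami's inequality to the signs of the $U_i$ given their absolute values, and then Minkowski's inequality in $L^j$. This yields
$$\|p_+-1\|_{L^{2j}}^2\le\sum_{I\ne\emptyset}(C_j\eta)^{|I|}\hat\pi_+(I)^2\le C'z.$$
Hence $Q_{1,\eta}(p_+<1/2)\le(4C'z)^j$. Distinguishing whether or not $p_++p_-\ge1/2$ gives
$$(\sqrt{p_+}-\sqrt{p_-})^2\le2(p_+-p_-)^2+1\{p_+<1/2\}.$$
Integration proves (ii). $\square$

The next lemma supplies the functionals responsible for $\delta_j$. It uses a second moment calculation for a random tensor, of the kind familiar from spiked tensor models [Montanari, Reichman and Zeitouni (2015)]. We confine the priors to exponentially thin level sets, which will keep $g$ smooth while $\mu$ is rough.

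**Lemma 5:** *Fix $j\ge2$. For all large $N$, there are a $j$-linear form $F$ on $(\Re^N)^j$ of norm at most $C$, and densities $\pi_\pm$ on $(\{\pm1\}^N)^j$, with the following properties.*

*(i) $|F(\sigma/\sqrt{jN})\mp1|\le e^{-cN}$ on the support of $\pi_\pm$.*

*(ii) Any $j-1$ of the $j$ blocks of $\sigma$ have the same joint law under $\pi_+$ and $\pi_-$.*

*(iii) $H^2(Q_{\pi_+,\eta},Q_{\pi_-,\eta})\le CN\eta^j$ for all $\eta>0$.*

*Proof.* Let $\Theta$ be a $j$-linear form with i.i.d. standard normal coefficients, and put $\Xi(\sigma)=N^{-j/2}\Theta[\sigma^1,\dots,\sigma^j]$. The variables $\Xi(\sigma)$ and $\Xi(\bar\sigma)$ are standard normal, with correlation
$$r=r_1\cdots r_j,\qquad r_a=\langle\sigma^a,\bar\sigma^a\rangle/N.$$

Let $\tau^2=4^{-j}N/24$, with $N$ so large that $\tau\ge1$. Define
$$\Lambda(\sigma)=p_0^{-1}\,1\{\tau\le\Xi(\sigma)\le\tau+e^{-\tau^2}\},$$
where $p_0$ is the standard normal probability of this interval. The interval lies in $[\tau,2\tau]$, so $p_0^{-1}\le3e^{3\tau^2}$.

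We claim that
$$E\,\Lambda(\sigma)\Lambda(\bar\sigma)\le3\exp(6\tau^2|r|).\tag{15}$$
For $|r|>1/2$, bound the left side by $p_0^{-1}$. For $|r|\le1/2$, the ratio of the joint normal density to the product of its marginals is
$$(1-r^2)^{-1/2}\exp\Big\{\frac{2ry\bar y-r^2(y^2+\bar y^2)}{2(1-r^2)}\Big\}.$$
On $[\tau,2\tau]^2$ this is at most $2\exp(16\tau^2|r|/3)$, which proves (15).

Let $\rho=N^{-1/j}$. The quantity $\mathcal E_\rho(\Lambda)$ is the mean of $\Lambda(\sigma)\Lambda(\bar\sigma)$ when the coordinate pairs of $(\sigma,\bar\sigma)$ are independent pairs of uniform signs with correlation $\rho$. Since $|r_a-\rho|\le2$,
$$6\tau^2|r|\le6\tau^2\max_a|r_a|^j\le\tfrac14\max_a\{1+N(r_a-\rho)^2\}.$$
By Hoeffding's lemma, $N^{1/2}(r_a-\rho)$ is sub-Gaussian with variance factor one. Hence $E\exp\{N(r_a-\rho)^2/4\}\le\sqrt2$. With (15), this gives
$$E\,\mathcal E_\rho(\Lambda)\le3je^{1/4}\sqrt2\le6j.$$

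In particular, $\hat\Lambda(\emptyset)$ has mean one and second moment at most $6j$. By the Paley–Zygmund inequality, $\hat\Lambda(\emptyset)\ge1/2$ with probability at least $1/(24j)$. By Markov's inequality, $\mathcal E_\rho(\Lambda)>600j^2$ with probability at most $1/(100j)$.

The norm of $\Theta$ is at most twice the maximum of $|\Theta|$ over a product of $1/(2j)$-nets of the unit sphere, which has at most $(1+4j)^{jN}$ points. Thus $\|\Theta\|\le C\sqrt N$, except with probability $1/(100j)$. We can therefore fix $\Theta$ with
$$\hat\Lambda(\emptyset)\ge1/2,\qquad\mathcal E_\rho(\Lambda)\le600j^2,\qquad\|\Theta\|\le C\sqrt N.$$

Put $F=j^{j/2}\Theta/\tau$ and $\pi_+=\Lambda/\hat\Lambda(\emptyset)$. Define $\pi_-$ in the same way from $-\Xi$. Then (i) holds. Changing the sign of any one block maps $\pi_+$ to $\pi_-$. This proves (ii), and shows that $\mathcal E_\rho(\pi_-)=\mathcal E_\rho(\pi_+)\le C$. By (ii), the coefficients $\hat\pi_\pm(I)$ agree for $|I|<j$, so Lemma 4(ii) gives (iii). $\square$

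For $\delta_*$ we place bumps on a separated set, as in Nemirovski (2000) and Koltchinskii and Zhilova (2021). The set comes from the Gilbert–Varshamov argument for linear codes.

**Lemma 6:** *There is $\eta_0>0$ such that, for all large even $N$, there are densities $\pi_\pm$ on $\{\pm1\}^N$ and a function $F$ on $\Re^N$ with the following properties.*

*(i) $F$ is positively homogeneous of degree $\gamma$, and its $C^\gamma$ norm on the ball of radius 2 is at most $C$.*

*(ii) $F(\sigma/\sqrt N)=\pm1$ on the support of $\pi_\pm$.*

*(iii) $H^2(Q_{\pi_+,\eta},Q_{\pi_-,\eta})\le4e^{-N}$ for $\eta\le\eta_0$.*

*Proof.* Identify $\{\pm1\}^N$ with $\mathbb F_2^N$. Choose subspaces $\mathcal C_+\subset\mathcal C$ of dimensions $N/2$ and $N/2+1$ uniformly at random. A given nonzero vector lies in $\mathcal C\cup\mathcal C_+^\perp$ with probability at most $3\cdot2^{-N/2}$. There are at most $2^{0.47N}$ vectors of weight at most $N/10$. We can therefore fix the subspaces so that neither $\mathcal C$ nor $\mathcal C_+^\perp$ contains a nonzero vector of such weight.

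Let $\pi_\pm$ be the uniform laws on $\mathcal C_+$ and on its coset $\mathcal C_-=\mathcal C\setminus\mathcal C_+$. Their coefficients vanish outside $\mathcal C_+^\perp$. For small $\eta$,
$$\mathcal E_{2\eta}(\pi_\pm)-1\le2^N(2\eta)^{N/10}\le e^{-N},$$
and Lemma 4(i) gives (iii).

The unit vectors $\sigma/\sqrt N$, $\sigma\in\mathcal C$, are more than $0.6$ apart. Take a smooth $\chi$ with $\chi(0)=1$ that vanishes on $[1/16,\infty)$. Put $F(0)=0$ and
$$F(u)=\|u\|^\gamma\sum_\pm\ \sum_{\sigma\in\mathcal C_\pm}\pm\chi\Big(\Big\|\frac u{\|u\|}-\frac\sigma{\sqrt N}\Big\|^2\Big).$$
Near each $u\ne0$ at most one summand is nonzero. This gives (ii), and also $\|F^{(i)}(u)\|\le C\|u\|^{\gamma-i}$ for $i\le J+1$, uniformly in $N$.

The derivatives up to order $J$ thus extend continuously by zero to the origin. To bound $\|F^{(J)}(u)-F^{(J)}(u')\|$, use the estimate for $i=J$ if $\|u-u'\|\ge\|u\|/2$, and the estimate for $i=J+1$ along the segment otherwise. Both give $C\|u-u'\|^{\gamma-J}$, which proves (i). $\square$

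### 6.5. *Proof of Theorem 2(b)*

Let $\psi(u)=\prod_i\exp\{1-(1-u_i^2)^{-1}\}$ on $(-1,1)^d$, and $\psi=0$ elsewhere. Every positive power of $\psi$ is smooth. Throughout, $X$ is uniform on $[0,1]^d$.

For the bound $c\delta_1$, take scalar $Z$ with standard normal errors, $G(u)=u/2$ on $(-2,2)$, and
$$\mu(t)=\pm c_1\delta_1\psi\{(t-x)/\delta_1^{1/\beta}\}.$$
For small $c_1$ both laws are admissible. The Kullback–Leibler divergence between the two samples is at most $Cc_1^2$, and Le Cam's two-point argument applies.

Now let $k\ge C_0\log n$. We treat two cases together.

- In the *polynomial case*, $2\le j\le J$, $\delta=\delta_j$, $r=j$ and $N'=jN$, with $F,\pi_\pm$ from Lemma 5.
- In the *remainder case*, $\delta=\delta_*$, $r=\gamma$ and $N'=N$, with $F,\pi_\pm$ from Lemma 6.

In both cases $F$ is positively homogeneous of degree $r$ on $\Re^{N'}$. Choose $N\asymp k$ with $2^dN'\le k$, and put
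$$h=\delta^{1/(rs)},\qquad \bar b=\delta^{1/\max(\beta,rs)},$$
so that $h\le\bar b\le1$.

*The model.* We use a partition of unity by $r$-th powers; compare the use of squares in Aronow and Lopatto (2026). For $z\in\mathbb Z^d$, let
$$\varphi=\frac{\psi}{\{\sum_{z'\in\mathbb Z^d}\psi^r(\cdot-z')\}^{1/r}},\qquad a_z(t)=c_1h^s\,\psi\Big(\frac{t-x}{\bar b}\Big)\varphi\Big(\frac{t-x}h-z\Big).$$
At most $C(\bar b/h)^d$ of the functions $a_z$ are nonzero, and
$$\sum_za_z(t)^r=c_1^r\delta\,\psi^r\{(t-x)/\bar b\}.\tag{16}$$

Call $z\bmod2$ the color of $z$. Two different $a_z$ of the same color are never nonzero at the same point. Let $Z$ take values in the direct sum of $2^d$ copies of $\Re^{N'}$, one for each color. On the open ball of radius 2, let $G$ be $c_2$ times the sum of $F$ over the copies, with $c_2$ so small that $\|G\|_{C^\gamma}\le1$.

Under the prior with sign $\pm$, draw $\sigma_z\sim\pi_\pm$ independently and put
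$$\mu(t)=\sum_za_z(t)\,\sigma_z/\sqrt{N'},$$
where $\sigma_z$ is placed in the copy of its color.

Let $\xi$ be an independent standard normal vector. In the remainder case, set $Z=\mu(X)+\xi$. In the polynomial case, set $Z=j\Pi_\iota\mu(X)+\xi$. Here $\iota$ is independent and uniform on $\{1,\dots,j\}$, and $\Pi_a$ retains only the $a$-th block of each copy. In both cases $E(Z\mid X)=\mu(X)$.

*Admissibility.* A function whose derivatives of each order $i$ are $O(yh^{-i})$ has $C^{s'}$ norm $O(yh^{-s'})$, for each fixed $s'$. Hence $\|\mu\|_{C^s}\le Cc_1$. For small $c_1$, this gives (C4), the first part of (C2), and $J\|\mu(t)\|^2\le1$. The random choice of $\iota$ adds at most $j\|\mu(t)\|^2\le1$ to the norm and to the trace of the conditional covariance, so (C3) holds.

By homogeneity and (16),
$$g(t)=\pm c_2c_1^r\delta\,\psi^r\{(t-x)/\bar b\}+c_2\sum_ze_za_z(t)^r,\tag{17}$$
where $|e_z|\le e^{-cN}$ in the polynomial case and $e_z=0$ in the remainder case. The two terms have $C^\beta$ norms at most $Cc_1^r\delta\bar b^{-\beta}\le Cc_1^r$ and $Ce^{-cN}h^{-\beta}$, respectively. Since $h\ge n^{-C}$, both are at most one for small $c_1$ and large $C_0$. Thus (C2) holds. Moreover, $\pm g(x)\ge c_2c_1^r\delta/2$ under the prior with sign $\pm$.

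*Distance between the mixtures.* Reveal the indices $\iota_i$, which can only increase the Hellinger distance. Condition on them and on the predictors; their joint law is the same under both priors. The data are then Gaussian given the signs, and different coordinates of the $\sigma_z$ act on the mean in orthogonal directions.

The projections on these directions are sufficient, and they are independent across $z$. For each $z$, they consist of the coordinates of $\sigma_z$ in standard normal noise, with squared amplitudes at most
$$\eta_z=Cc_1^2h^{2s}n_z/k,\qquad n_z=\#\{i:a_z(X_i)\ne0\}.$$
Smaller amplitudes can be produced by shrinking and adding independent noise. The squared Hellinger distance for $z$ is therefore at most $H^2(Q_{\pi_+,\eta_z},Q_{\pi_-,\eta_z})$. The count $n_z$ is binomial with mean at most $2^dnh^d$.

In the polynomial case, if $n_z<j$, then some block of $\sigma_z$ is unobserved. The two conditional laws for $z$ then coincide, by Lemma 5(ii). Also,
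$$E(n_z^j1\{n_z\ge j\})\le j^jE\binom{n_z}j\le C(nh^d)^j.$$
By Lemma 5(iii) and subadditivity over $z$, the two mixtures satisfy
$$H^2\le Cc_1^{2j}\Big(\frac{\bar b}h\Big)^d\frac{(nh^{2s+d})^j}{k^{j-1}}=Cc_1^{2j}\,\delta_j^{D_j}\frac{n^j}{k^{j-1}}=Cc_1^{2j}.$$

In the remainder case, $nh^{2s+d}=k$. We have $n_z\le2^{d+1}nh^d$ except with probability $\exp(-cnh^d)$, and then $\eta_z\le\eta_0$ for small $c_1$. Lemma 6(iii) gives
$$H^2\le Ch^{-d}\{e^{-N}+\exp(-cnh^d)\}.$$
This tends to zero for large $C_0$, because $h^{-d}\le n$ and $nh^d\ge n^{2s/(2s+d)}$.

In either case we can make $H\le1/2$, so the total variation distance is at most $1/2$. Using the sign of $\hat g$ as a test shows that every estimator satisfies
$$\max_PP\{|\hat g-g(x)|\ge c_2c_1^r\delta/2\}\ge1/4,\tag{18}$$
where the maximum is over the supports of the two priors. This proves the bound for $k\ge C_0\log n$.

For smaller $k$, carry out the construction with $k'=C_0\log n$, and multiply $Z$ by $(k/k')^{1/2}$. The resulting laws are admissible for $k$ and the same $G$, and their Hellinger distances are unchanged. By homogeneity, $g$ is multiplied by $(k/k')^{r/2}\ge c(\log n)^{-\gamma/2}$. The rates (5) are nondecreasing in $k$, which completes the proof. $\square$

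### 6.6. *Proofs of the corollaries*

We first check when the extra term in Theorem 2(a) is negligible. If $2s/d>\beta/(2\beta+d)$, it is $o(\delta_1)$. Let $k\ge n^{5/6}$. For $J\ge3$, we have $\delta_3\ge n^{-4/(3D_3)}$ and $D_3>2d/(3s)$, so the term is $o(\delta_3)$. For $J\le2$, we have $\delta_*\ge n^{-s/(2d)}$, so the term is $o(\delta_*)$.

Both corollaries use the identities
$$\Big(\frac{\delta_j}{\delta_1}\Big)^{D_j}=\Big(\frac kn\Big)^{j-1}\delta_1^{D_1-D_j},\qquad D_j-D_1=\min\Big\{\frac{d(j-1)}{js},\ \frac ds-\frac d\beta\Big\}.\tag{19}$$

*Proof of Corollary 1.* For $s=\beta$, all $D_j$ equal $D_1$. If $k/n\le n^{-1/(2\gamma)}$, then (19) gives $\lambda_j\delta_j=o(\delta_1)$ for $j\ge2$. Otherwise $\delta_*\ge\delta_1^{1/2}$, and $\lambda_j\delta_j\le\lambda_j\delta_1=o(\delta_*)$.

Furthermore, $\delta_*=o(\delta_1)$ if and only if $k=o(n^{1-1/\gamma})$, which includes the range $k<C_0\log n$. The rate and the sufficiency statement now follow from Theorems 1 and 2.

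For necessity, pass to a subsequence on which $k\ge cn^{1-1/\gamma}$. Use the remainder case of Section 6.5 with $\min(k,n^{1-1/\gamma})$ in place of $k$. Then $\delta\asymp\delta_1$ and $\bar b=h\to0$. By (17), the derivatives of $g$ of order $\beta$ are $O(h^{(\gamma-1)\beta})$, and by homogeneity so is $\|G^{(1)}(\mu(t))\|$.

Append to $Z$ an independent $\mathcal N(0,4v_0)$ coordinate, with $0<v_0\le1/4$, and add one half of the corresponding argument to $G$. For $n$ outside the subsequence, use this coordinate alone. Every sequence of laws from the supports of the priors now satisfies (C1)–(C6), with $B^*=0$ and $V^*=v_0\int(K^*)^2$.

The bound (18) is unaffected. Along some such sequence, the normalized error therefore exceeds a constant $c'>0$ in absolute value with probability at least $1/4$, infinitely often. The constant $c'$ does not depend on $v_0$. For small $v_0$, this contradicts (7). $\square$

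*Proof of Corollary 2.* The ratio $\delta_*/\delta_1$ is a negative power of $n$ exactly when $(1-\kappa)D_1>(2s+d)/(\gamma s)$. By (19), $\delta_j/\delta_1$ is a negative power exactly when $(1-\kappa)D_1>(D_j-D_1)/(j-1)$. Reversing either strict inequality gives a positive power.

The quantity $(D_j-D_1)/(j-1)$ is largest at $j=2$. If $J=1$, this largest value is below $(2s+d)/(\gamma s)$ and plays no role. Part (a) follows from these facts and Theorem 2(b).

For (b), let
$$\tilde D_j=D_1+\frac{d(j-1)}{js},\qquad\tilde e_j=\frac{j-(j-1)\kappa}{\tilde D_j}.$$
Then $\delta_j\le n^{-\tilde e_j}$, with equality if $js\le\beta$. Since $\tilde D_{j+1}-\tilde D_j=d/\{sj(j+1)\}$, the difference $\tilde e_j-\tilde e_{j+1}$ has the sign of $\kappa-\kappa_j$.

The $\kappa_j$ are strictly increasing and $\kappa_2>1/2$, so the stated interval is nonempty. On it, $\tilde e_j$ is the unique smallest of these exponents. For large $\gamma$, we also have $j\le J$ and $\delta_*=o(\delta_j)$. As $\lambda_j=1$ and $\kappa>0$, Theorem 2 gives $R_0\asymp\delta_j$. $\square$
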